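# Critical block size and optimal rate of fully adapted antithetic particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract** In the antithetic particle filter of Bizjajeva and Olsson, each selected ancestor produces a block of $\alpha$ dependent offspring. We study the limits of this design, in the fully adapted case, over all couplings within the blocks. Under multinomial selection, let $\alpha^*$ be the largest block size for which some coupling adds no more asymptotic variance than the standard filter, whatever the test function. Let $\rho$ be the maximal correlation between ancestor and offspring. We prove that $\alpha^*$ is of order $\rho^{-2}$ for strongly mixing kernels, and that $\rho^2\alpha^*\to1$ as the $\chi^2$-diameter of the backward kernel tends to zero. Without a lower bound on the transition density, $\alpha^*$ can equal one although $\rho$ is arbitrarily small. We then allow arbitrary selection rules. In one two-state model, every such filter with $N$ equally weighted particles and a fixed block size has mean squared error, averaged over the data, at least of order $N^{-4/3}$. For the predictors of strongly mixing models on general state spaces, this rate is attained uniformly in time with $\alpha=N^{1/3}$. The results count particles rather than arithmetic operations.

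**Keywords** Antithetic sampling · Lower bound · Maximal correlation · Particle filter · State-space models

## 1 Introduction

A particle filter follows a sequence of probability distributions by means of $N$ random points. Each update selects ancestors among the current points and mutates them into new ones; see Del Moral (2004) and Cappé et al. (2005). In the *fully adapted auxiliary particle filter* (APF) of Pitt and Shephard (1999), the mutation uses the optimal kernel and all new particles have the same weight.

Building on the blockwise mutation of Douc and Moulines (2008), Bizjajeva and Olsson (2016) select only $M=N/\alpha$ ancestors and give each of them $\alpha$ negatively correlated offspring. The negative correlation has to compensate for the smaller number of ancestors. Their Corollary 3 says when it does so for one test function at one step, and their Remark 4 points out that it must fail above some critical block size. We ask how far a better coupling can take this method.

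**How large can the blocks be?** An error made now reaches later estimates through functions that depend on future observations. We therefore call a coupling *safe* if it is at least as accurate as the standard APF for every test function. The usual reflection coupling is in general not safe (Example 1). Conditioning on the ancestor shows that safety requires $\alpha\rho^2\le1$, where $\rho$ is the maximal correlation between ancestor and offspring. Our main result, Theorem 1, is a converse. For strongly mixing kernels, the condition is sufficient up to a constant factor. Moreover, the largest safe block size satisfies
$$1-2D^2\le\rho^2\alpha^*\le1,$$
where $D$ is the $\chi^2$-diameter of the backward kernel. The order $D^2$ of the correction is optimal.

**How fast can the filter converge?** Bizjajeva and Olsson conclude by suggesting that the selection be made antithetic as well. We show that the best worst-case mean squared error then available to a fully adapted filter is of order
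$$\frac1{M^2}+\frac1{M\alpha^2}.$$
This refers to predictors in strongly mixing models, with the error averaged over the data. The lower bound (Theorem 3) allows every selection rule and every coupling within the blocks. The upper bound (Theorem 4) needs no smoothness. The best rate is thus $N^{-4/3}$, and it requires $\alpha$ to be of order $N^{1/3}$.

On the first question, we know of no earlier general condition for safety. The cost of duplicating ancestors was also noted by Scharth and Kohn (2016), and the comparison over all test functions has a counterpart in survey sampling (Gabler 1984). On the second question, the closest work is Li et al. (2022). They combine Hilbert-curve selection with stratified blocks and obtain mean squared error $O(N^{-1-4/[d(d+4)]})$ for Lipschitz models on $[0,1]^d$, $d\ge2$, improving on the $o(N^{-1})$ of Gerber and Chopin (2015). Under different assumptions, our exponent is better for $d\ge3$ and does not depend on $d$. Outside the block structure, Lacoste-Julien et al. (2015) obtain squared error $O(N^{-2})$ for models described by finite-dimensional kernels.

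Section 2 describes two couplings. Section 3 treats the critical block size and Sect. 4 the rate. The proofs are in Appendix A.

### 1.1 Notation and definitions

All $\sigma$-fields are countably generated, all functions are measurable, and all Hilbert spaces are real and separable. We write $\mu(f)=\int f\,d\mu$, $\|f\|_\mu=\mu(f^2)^{1/2}$, $\operatorname{osc}f=\sup f-\inf f$ and $(f\otimes f)(z,z')=f(z)f(z')$.

Given a probability measure $\mu$, a bounded symmetric function $G(z,z')$ is identified with its integral operator on $L^2(\mu)$. It is *centred* if $\mu(G(z,\cdot))=0$ for every $z$. For $s>0$, put
$$\|G\|_{[s]}=\max\Big\{\sup|G|,\ s^{-1/2}\sup_z\|G(z,\cdot)\|_\mu,\ s^{-1}\|G\|_{\rm op}\Big\}.\tag1$$
If $\mu(A)>0$, let $\mu_A=\mu(\cdot\mid A)$ and $\Pi_Af=\mathbb 1_A(f-\mu_A(f))$. This is an orthogonal projection. The operator $\Pi_AG\Pi_A$ is given by the centred function
$$G_A(z,z')=\mathbb 1_A(z)\mathbb 1_A(z')\big[G(z,z')-a(z)-a(z')+\mu_A(a)\big],\qquad a(z)=\mu_A(G(z,\cdot)).\tag2$$
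We set $\Pi_\varnothing=0$ and $G_\varnothing=0$.

### 1.2 List of notation

| Notation | Definition |
|---|---|
| $\alpha$, $M$, $N=M\alpha$ | Block size, number of blocks, number of particles |
| $\alpha^*$ | Definition 1 |
| $D$ | (A2) |
| $e_{M,\alpha}$ | (6) |
| $G_A$ | (2) |
| $\rho$ | (5) |
| $V$ | (3) |

## 2 Blockwise mutation

Consider one fully adapted update. Let $\nu$ be the law on $\Xi$ targeted by the selection, let $R$ be the optimal kernel from $\Xi$ to $\tilde\Xi$, and let $\mu=\nu R$. A *block kernel* of size $\alpha$ is a Markov kernel from $\Xi$ to $\tilde\Xi^\alpha$ all of whose marginals equal $R$. For an ancestor $\xi\sim\nu$ with block $(\zeta_1,\dots,\zeta_\alpha)$, put
$$V(f)=\frac1\alpha\operatorname{Var}\Big(\sum_{k=1}^\alpha f(\zeta_k)\Big).\tag3$$
The average of $f$ over $M$ independent blocks has variance $V(f)/N$. Accordingly, $V(f)$ is the asymptotic variance that the update adds under multinomial selection. It is the second term of Eq. (23) in Bizjajeva and Olsson (2016), under full adaptation and $\sqrt N$ scaling. For the standard APF, $V(f)=\operatorname{Var}_\mu(f)$.

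Permuting a block at random does not change $V$, so blocks may be assumed exchangeable.

Both couplings below draw the offspring one at a time and update the sampling law as a martingale. This device comes from survey sampling (Deville and Tillé 1998; Bondesson and Thorburn 2008). Every operation is measurable in the inputs, so the couplings define block kernels when the inputs depend measurably on the ancestor.

### 2.1 Balancing a feature map

Let $v$ take values in a Hilbert space $\mathsf H$, with $\|v(z)-v(z')\|\le1$ for all $z,z'$.

**Algorithm 1** (input: $\mu$, $v$, $\alpha$). Set $\mu_\alpha=\mu$. For $m=\alpha,\dots,1$:

1. Draw $\zeta_m\sim\mu_m$, and stop if $m=1$.
2. Put $\bar v=v-\mu_m(v)$, and let $C$ be the covariance operator of $v$ under $\mu_m$.
3. Set $\mu_{m-1}(dz)=\big[1-\langle\bar v(\zeta_m),(I+(m-2)C)^{-1}\bar v(z)\rangle\big]\,\mu_m(dz)$.

Linear feedback of this kind also drives the self-balancing walk of Alweiss et al. (2021).

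### 2.2 Prescribing the law of a pair

Let $\psi$ be a probability density with respect to $\mu$, and let $G$ be symmetric and centred. The next algorithm aims at the pair density $\psi\otimes\psi-G$.

**Algorithm 2** (input: $\mu$, $\psi$, $G$, $\alpha$, and $\theta>0$). Set $w_1=\psi$. For $i=1,\dots,\alpha$:

1. Draw $\zeta_i\sim w_i\,d\mu$.
2. Put $A_i=\{|w_i-\psi|\le\theta\}$. If $\mu(A_i)<1/2$, replace $A_i$ by $\varnothing$.
3. Set $w_{i+1}=w_i-G_{A_i}(\zeta_i,\cdot)/w_i(\zeta_i)$.

Return the points in random order.

## 3 Theoretical results

### 3.1 Properties of Algorithms 1 and 2

**Proposition 1** *Let $\alpha\ge2$. Every point produced by Algorithm 1 has law $\mu$, and for all $f\in L^2(\mu)$ and $a\in\mathsf H$,*
$$\frac1\alpha\operatorname{Var}\Big(\sum_{k=1}^\alpha f(\zeta_k)\Big)\le\operatorname{Var}_\mu\big(f-\langle a,v\rangle\big)+\frac{\|a\|^2}{\alpha-1}.\tag4$$

Harshaw et al. (2024) proved a ridge-regression bound of this type for the Gram–Schmidt walk design, with a factor larger than one on the residual term. Mean squared errors of order $\alpha^{-2}$ for the functions $\langle a,v\rangle$ are also familiar from kernel thinning (Dwivedi and Mackey 2024, up to logarithms; Carrell et al. 2025). Our proof of safety needs the residual in (4) to have coefficient exactly one.

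**Proposition 2** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $\psi$ be a probability density with respect to $\mu$, let $G$ be symmetric and centred, and suppose that*
$$\varepsilon\le\psi\le1/\varepsilon,\qquad\|G\|_{[s]}\le1/\varepsilon,\qquad\psi\otimes\psi-G\ge\varepsilon.$$
*If $2\le\alpha\le c/s$, then a mixture of instances of Algorithm 2 produces an exchangeable $\alpha$-tuple whose pairs have density exactly $\psi\otimes\psi-G$ with respect to $\mu\otimes\mu$.*

This is a realisability theorem for pair correlations. For point processes, Kuna et al. (2007) give a sufficient condition that bounds the intensity times the $L^1$ norm of the correlation. Proposition 2 uses operator and $L^2$ norms instead, and these are the norms that $\rho$ controls.

### 3.2 The critical block size

**Definition 1** A block kernel is *safe* if $V(f)\le\operatorname{Var}_\mu(f)$ for every $f\in L^2(\mu)$. The *critical block size* $\alpha^*$ is the supremum of the sizes of safe block kernels.

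An exchangeable block with $\alpha\ge2$ is safe exactly when $\operatorname{Cov}(f(\zeta_1),f(\zeta_2))\le0$ for all $f$. Deleting offspring therefore preserves safety, and every size up to $\alpha^*$ is possible. The asymptotic variance after several updates is a sum of terms of the form (3), so safe updates do not increase it at any horizon.

Define the maximal correlation
$$\rho=\sup\{\|Rf\|_\nu:\ \mu(f)=0,\ \|f\|_\mu\le1\}.\tag5$$
If $\rho=0$, conditionally independent offspring are safe for every $\alpha$, so we assume $\rho>0$. In the following assumptions, $R(x,dz)=p(x,z)\mu(dz)$. After a change on a $\mu$-null set, $\nu(p(\cdot,z))=1$ for every $z$. Thus $p(\cdot,z)$ is the density of the ancestor given the offspring $z$.

**(A1)** There is $\varepsilon\in(0,1)$ such that $\varepsilon\le p\le1/\varepsilon$.

**(A2)** Each $p(\cdot,z)$ belongs to $L^2(\nu)$, and $D=\sup_{z,z'}\|p(\cdot,z)-p(\cdot,z')\|_\nu$ is finite.

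**Theorem 1**

1. *Always $\alpha^*\le\rho^{-2}$.*
2. *Under* (A1), *there is $c>0$, depending only on $\varepsilon$, such that for each $2\le\alpha\le c\rho^{-2}$ some block kernel makes $\zeta_1,\dots,\zeta_\alpha$ unconditionally pairwise independent. In particular, $\alpha^*\ge c\rho^{-2}/2$.*
3. *Under* (A2), *a safe block kernel of size $\alpha$ exists whenever*
$$D^2\le(1-\rho^2)(1-\alpha\rho^2).$$
*In particular, $1-2D^2\le\rho^2\alpha^*\le1$.*

Part 1 is elementary and is implicit in Corollary 3 of Bizjajeva and Olsson (2016). Its threshold $\alpha\rho^2=1$ has the same form as that of Kesten and Stigum (1966) for branching processes. The content of the theorem lies in parts 2 and 3. In part 2, the update has exactly the variance of the standard APF for every $f$, although it selects only $N/\alpha$ ancestors.

The next result limits what a safe coupling can gain.

**Theorem 2** *For every safe exchangeable block with $\alpha\ge2$, the pair $(\zeta_1,\zeta_2)$ has density $1-\langle u(z),u(z')\rangle$ with respect to $\mu\otimes\mu$, where $u$ is Hilbert-space valued, $\|u\|\le1$ and $\mu(u)=0$. Consequently, for centred orthonormal functions $f_1,f_2,\dots$ in $L^2(\mu)$,*
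$$\sum_j\big(1-V(f_j)\big)\le\alpha-1.$$

### 3.3 Sharpness of Theorem 1

**Example 1** (*Gaussian autoregression*) Let $\nu=\mathsf N(0,1)$ and $R(x,\cdot)=\mathsf N(rx,1-r^2)$ with $0<r<1$, so that $\rho=r$. Suppose $\alpha r^2\le1$. Take independent standard normal variables $W,\zeta_1,\dots,\zeta_\alpha$ and put
$$\xi=r\sum_k\zeta_k+(1-\alpha r^2)^{1/2}W.$$
The law of $(\zeta_1,\dots,\zeta_\alpha)$ given $\xi$ is a safe block kernel. Hence $\alpha^*=\lfloor\rho^{-2}\rfloor$.

In contrast, the reflected pair $r\xi\pm(1-r^2)^{1/2}W'$, with $W'$ standard normal and independent of $\xi$, has $\operatorname{Cov}(\zeta_1^2,\zeta_2^2)=2(2r^2-1)^2$. It is safe only when $r^2=1/2$.

**Example 2** (*The lower bound in* (A1) *cannot be dropped*) Let $n\ge4$ and let $\nu$ be uniform on $\{0,1\}^{\mathbb Z/n\mathbb Z}$. Given $x$, choose $i$ uniformly and let the offspring be $(i,x_i,x_{i+1})$. Then $\mu$ is uniform on $4n$ states and $p\in\{0,4\}$. In
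$$Rf(x)=\frac1n\sum_if(i,x_i,x_{i+1}),$$
each term is correlated with at most two others. Hence $\rho^2\le3/n$.

Two distinct states with the same index $i$ cannot be siblings, and neither can $(i,a,b)$ and $(i+1,1-b,c)$. These forbidden pairs form a connected graph. If a safe block with $\alpha\ge2$ existed, Theorem 2 would give $\langle u(z),u(z')\rangle=1$ along every edge. Then $u$ would be a constant unit vector, contradicting $\mu(u)=0$. So $\alpha^*=1$ for every $n$, although $p\le4$ and $\rho\to0$.

**Example 3** (*The correction of order $D^2$ is necessary*) Fix integers $k\ge2$ and $\alpha\ge2k$. Let $\xi$ be symmetric on $\{\pm\frac12,\pm(k-\frac12)\}$ with variance $k-\frac14$. Take $\tilde\Xi=\{0,1\}$ and $R(\xi,\{1\})=(k+\xi)/\alpha$.

The number of ones in a block of size $\alpha$ has a half-integer conditional mean, so its conditional variance is at least $\frac14$. Its total variance is then at least $k$, whereas safety allows only $k(1-k/\alpha)$. Thus $\alpha^*<\alpha$. Direct calculation gives
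$$\alpha\rho^2=\frac{k-1/4}{k(1-k/\alpha)},\qquad D^2=\frac{k-1/4}{k^2(1-k/\alpha)^2}.$$
As $\alpha\to\infty$, we have $\alpha\rho^2+D^2/4\to1-1/(16k^2)$. Hence $\rho^2\alpha^*<1-D^2/4$ occurs with both $D$ and $\rho/D$ arbitrarily small. In particular, the loss is not caused by rounding $\rho^{-2}$ to an integer.

## 4 Application to state-space models

Let $(X_n)$ be a hidden Markov chain with kernel $Q(x,dx')=q(x,x')\lambda(dx')$, where $\lambda$ is $\sigma$-finite. Let $g_n$ be the likelihood function of the observation $Y_n$. Put
$$L_n(x,dx')=Q(x,dx')g_{n+1}(x'),\qquad R_n(x,\cdot)=L_n(x,\cdot)/L_n1(x).$$
The filters satisfy $\phi_{n+1}=\phi_nL_n/\phi_n(L_n1)$, and the predictors are $\pi_{n+1}=\phi_nQ$.

If $\varepsilon\le q\le1/\varepsilon$, then (A1) holds for $R_n$ with constant $\varepsilon^4$, whatever the observations and the ancestor law. Theorem 1 then determines the order of the critical block size at every step. We now remove the restriction to multinomial selection.

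### 4.1 A lower bound for every selection rule

**Definition 2** For nonrandom integers $M,\alpha\ge1$, an *$(M,\alpha)$-block filter* carries $N=M\alpha$ equally weighted particles with empirical measure $\eta_n$. To update, it selects ancestors $\xi_1,\dots,\xi_M$ by an arbitrary rule. Given the observations, the past and these ancestors, it draws $M$ independent blocks of size $\alpha$, and each member of block $j$ has law $R_n(\xi_j,\cdot)$.

The selection may be biased. Both the selection and the couplings may depend on the test function and on all observations. Put
$$e_{M,\alpha}=\frac1{M^2}+\frac1{M\alpha^2}.\tag6$$

**Theorem 3** *Let the state space be $\{-1,1\}$, with $\lambda$ and $X_0$ uniform and $q(x,x')=1+xx'/2$. Given $X_n=x$, let $Y_n$ have density $1+xy$ on $[-\frac12,\frac12]$. Take $f(x)=x$. For every $(M,\alpha)$-block filter and every $n\ge1$,*
$$\mathbb E\big[(\eta_nQf-\pi_{n+1}f)^2\big]\ge10^{-6}e_{M,\alpha}\ge10^{-6}N^{-4/3},$$
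*where the expectation is over the particles and the observations.*

Here $Qf=f/2$, so the bound also holds for the filter mean. Since $e_{M,\alpha}=\alpha^2/N^2+1/(N\alpha)$, an error of order $N^{-4/3}$ is possible only if $\alpha$ is of order $N^{1/3}$.

### 4.2 A filter attaining the bound

In this subsection the observations are fixed. We use one of two assumptions, the second being the stronger.

**(A3)** $q\le\bar q<\infty$, and every $g_n$ is positive, bounded and in $L^2(\lambda)$.

**(A4)** $\lambda$ is a probability measure, and $q$ and all $g_n$ take values in $[\varepsilon,1/\varepsilon]$ for some $\varepsilon\in(0,1)$. In this case we take $\bar q=1/\varepsilon$.

Define $v(x)=q(x,\cdot)/\sqrt{2\bar q}\in L^2(\lambda)$. Since $q\ge0$ and $\|q(x,\cdot)\|_\lambda^2\le\bar q$, the range of $v$ has diameter at most one. By convexity, so has the range of $R_nv$.

**Algorithm 3** Initialise with $M$ independent runs of Algorithm 1 with input $(\phi_0,v,\alpha)$. To pass from time $n$ to time $n+1$:

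1. Put $\nu_n(dx)=\eta_n(dx)L_n1(x)/\eta_n(L_n1)$.
2. Draw $\xi_1,\dots,\xi_M$ by Algorithm 1 with input $(\nu_n,R_nv,M)$.
3. Independently for each $j$, draw a block by Algorithm 1 with input $(R_n(\xi_j,\cdot),v,\alpha)$.

This block filter uses neither the test function nor observations beyond $Y_{n+1}$.

**Theorem 4** *Run Algorithm 3 with $M,\alpha\ge2$.*

1. *Under* (A3), *for each $n$ and each bounded $f\in L^2(\lambda)$ there is a constant $C$, independent of $M$ and $\alpha$, such that*
$$\mathbb E\big[(\eta_nQf-\pi_{n+1}f)^2\big]\le Ce_{M,\alpha}.$$
2. *Under* (A4), *one can take $C=C_\varepsilon(\operatorname{osc}f)^2$ for all $n$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*For $M=\alpha^2$, we have $e_{M,\alpha}=2N^{-4/3}$.*

The model of Theorem 3 satisfies (A4) with $\varepsilon=1/2$ for every observation record. The two theorems therefore match, up to constants, for all $M,\alpha\ge2$. The ARCH and growth models of Bizjajeva and Olsson (2016) satisfy (A3).

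**Remark 1** The exponent $4/3$ comes from the block structure. If all $N$ particles are drawn from $\nu_nR_n$ (initially from $\phi_0$) by a single run of Algorithm 1, the proof of Theorem 4 gives $O(N^{-2})$.

## 5 Conclusion

Under full adaptation and multinomial selection, blocks of size of order $\rho^{-2}$ can be made safe in every strongly mixing model, and blocks larger than $\rho^{-2}$ never can. When the selection is also optimised, the worst-case mean squared error of block filters for predictors in such models is of exact order $N^{-4/3}$.

The couplings require integrals that are seldom available in closed form, and we claim no saving in computing time. Theorem 3 does not cover unequal weights or data-dependent block sizes. The best constant in front of $D^2$ in Theorem 1 lies between $1/4$ and $2$, and we have not determined it.

## A Proofs

### A.1 Proof of Proposition 1

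We have $\|\bar v\|\le1$ and $\mu_m(\bar v)=0$. The factor in step 3 therefore lies in $[0,2]$ and integrates to one in each variable. So $\mu_{m-1}$ is a probability measure with conditional mean $\mu_m$, and every $\zeta_m$ has law $\mu$.

Let $S_m$ be the sum of $f$ over a run of size $m$. We show by induction that, for every initial law $\mu$ and every $a\in\mathsf H$,
$$\operatorname{Var}(S_m)\le m\big\{\operatorname{Var}_\mu\big(f-(m-1)\langle a,v\rangle\big)+(m-1)\|a\|^2\big\}.\tag7$$
Rescaling $a$ then gives (4). The case $m=1$ is an equality.

Let $m\ge2$, $\sigma^2=\operatorname{Var}_\mu(f)$ and $b=\mu(f\bar v)$. The minimum over $a$ of the right-hand side of (7) is
$$m\sigma^2-m(m-1)\langle b,(I+(m-1)C)^{-1}b\rangle.\tag8$$
Now fix $a=(I+(m-2)C)^{-1}b$. Since $\mu_{m-1}(f)=\mu(f)-\langle a,\bar v(\zeta_m)\rangle$,
$$\operatorname{Var}\big(\mathbb E[S_m\mid\zeta_m]\big)=\sigma^2-2(m-1)\langle a,b\rangle+(m-1)^2\langle a,Ca\rangle.$$
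Apply the induction hypothesis to $\mu_{m-1}$ with this same $a$. The variance is concave in the measure and $\mathbb E\mu_{m-1}=\mu$, so
$$\begin{aligned}\mathbb E\operatorname{Var}(S_m\mid\zeta_m)&\le(m-1)\big\{\operatorname{Var}_\mu\big(f-(m-2)\langle a,v\rangle\big)+(m-2)\|a\|^2\big\}\\&=(m-1)\big\{\sigma^2-(m-2)\langle a,b\rangle\big\}.\end{aligned}$$
Adding the two parts gives
$$\operatorname{Var}(S_m)\le m\sigma^2-m(m-1)\langle a,b\rangle+(m-1)^2\langle a,Ca\rangle.$$
By the spectral theorem, this is at most (8) provided that, for every $t$ in the spectrum of $C$ and $\beta=1+(m-2)t$,
$$\frac{(m-1)t}{\beta^2}\le m\Big(\frac1\beta-\frac1{\beta+t}\Big).$$
For $t=0$ this is trivial, and for $t>0$ it reduces to $t\le1$. The latter holds because $\|\bar v\|\le1$. □

### A.2 Proof of Proposition 2

*Step 1: approximate realisation.* Fix $\delta>0$ and put $\kappa=\alpha s$. We claim that if $\kappa$ is small enough in terms of $\varepsilon$ and $\delta$, then Algorithm 2 with $\theta=\varepsilon^2/8$ is well defined and has pair density
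$$\psi\otimes\psi-G+\Delta,\qquad\Delta\text{ symmetric and centred},\quad\|\Delta\|_{[s]}\le\delta.\tag9$$
We assume $\kappa\le1$. Constants $C$ depend only on $\varepsilon$.

Let $\mu(A)\ge1/2$. Since $G$ is centred, the function $a$ in (2) satisfies
$$|a(z)|\le2\,|\mu(\mathbb 1_{A^c}G(z,\cdot))|\le C\sqrt{s\,\mu(A^c)}.\tag{10}$$
Together with $\|G_A\|_{\rm op}\le\|G\|_{\rm op}$, this gives $\|G_A\|_{[s]}\le C$.

On $A_i$ we have $w_i\ge\varepsilon/2$. On $A_i\times A_i$, for small $s$,
$$w_i\otimes w_i-G_{A_i}\ge\psi\otimes\psi-G-2\theta/\varepsilon-C\sqrt s\ge0.$$
The update changes $w_i$ only on $A_i$, where $w_i\le1/\varepsilon+\theta$, and it does so by at most $C$. Hence $0\le w_i\le C$ for all $i$. Since $G_{A_i}$ is symmetric and centred, each $w_i$ is a probability density and each sequence $(w_i(z))_i$ is a martingale.

By the martingale property, for $i<j$ the pair $(\zeta_i,\zeta_j)$ has, before the final permutation, the density
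$$\mathbb E[w_i\otimes w_i-G_{A_i}]=\psi\otimes\psi+\Sigma_i-\mathbb EG_{A_i},\qquad\Sigma_i(z,z')=\operatorname{Cov}(w_i(z),w_i(z')).$$
Both $\Sigma_i$ and $G-\mathbb EG_{A_i}$ are symmetric and centred. It remains to bound their norms.

The conditional variance of $w_{i+1}(z)-w_i(z)$ is at most $(2/\varepsilon)\|G_{A_i}(z,\cdot)\|_\mu^2\le Cs$. That of $\mu((w_{i+1}-w_i)f)$ is at most $(2/\varepsilon)\|G_{A_i}f\|_\mu^2\le Cs^2\|f\|_\mu^2$. Summing over the steps,
$$\operatorname{Var}(w_i(z))\le C\kappa,\qquad\operatorname{Var}(\mu(w_if))\le C\kappa s\|f\|_\mu^2.\tag{11}$$
Applying the Cauchy–Schwarz inequality to each of the three quantities in (1), we get $\|\Sigma_i\|_{[s]}\le C\kappa$.

By (11), $\mathbb P(|w_i(z)-\psi(z)|>\theta)\le C\kappa$ for every $z$. By Markov's inequality, the replacement in step 2 of the algorithm has probability at most $C\kappa$. Thus
$$\mathbb P(z\notin A_i)\le C\kappa\quad\text{for every }z.\tag{12}$$
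From (2), (10) and (12) we obtain the pointwise bound
$$|G-\mathbb EG_{A_i}|\le C\kappa|G|+C\sqrt{s\kappa}.$$
This bounds the first two quantities in (1) by $C\sqrt\kappa$.

For the operator norm it suffices to consider $f$ with $\mu(f)=0$ and $\|f\|_\mu=1$. For such $f$,
$$\|f-\Pi_{A_i}f\|_\mu\le3\|\mathbb 1_{A_i^c}f\|_\mu,$$
also when $A_i=\varnothing$. By (12), the expectation of the right-hand side is at most $C\sqrt\kappa$. Therefore
$$|\langle f,(G-\mathbb EG_{A_i})f\rangle|\le2\|G\|_{\rm op}\,\mathbb E\|f-\Pi_{A_i}f\|_\mu\le Cs\sqrt\kappa.$$
So $\|G-\mathbb EG_{A_i}\|_{[s]}\le C\sqrt\kappa$. Averaging over the pairs $i<j$ proves (9).

*Step 2: removing the error.* Put $\tau=\varepsilon^2/4$, $t_0=1-\tau$, and $t_k=\tau2^{-k}$ for $k\ge1$. We use Step 1 with $\varepsilon^2/2$ in place of $\varepsilon$ and with $\delta=\tau\varepsilon^2/4$. This fixes $c$.

Its hypotheses hold for $G^{(0)}=G/t_0$, because $\|G^{(0)}\|_{[s]}\le2/\varepsilon$ and $|G^{(0)}-G|\le\varepsilon/2$. They also hold for every symmetric centred function of norm at most $\varepsilon^2/2$, because $\psi\otimes\psi\ge\varepsilon^2$.

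Given $G^{(k)}$, let $\Delta^{(k)}$ be the error in (9), and put $G^{(k+1)}=(t_k/t_{k+1})\Delta^{(k)}$. Its norm is at most $2\delta/\tau=\varepsilon^2/2$, so the recursion continues. Choose $k$ with probability $t_k$ and run Algorithm 2 with $G^{(k)}$. The pair density is
$$\psi\otimes\psi-\sum_{k\ge0}\big(t_kG^{(k)}-t_{k+1}G^{(k+1)}\big)=\psi\otimes\psi-G.\qquad\square$$

### A.3 Proof of Theorem 1

Define $S:L^2(\mu)\to L^2(\nu)$ by $Sf=Rf-\mu(f)$, and put $T=S^*S$. Then $0\le T\le\rho^2I$. Under (A1) or (A2), $S^*u(z)=\langle u,p(\cdot,z)-1\rangle$.

*Part 1.* Conditioning on $\xi$ gives $V(f)\ge\alpha\|Sf\|_\nu^2$. Safety therefore forces $\alpha\rho^2\le1$.

*Part 2.* Constants $C$ depend only on $\varepsilon$, and we take $s=\rho^2$. Put
$$K(z,z')=\int p(x,z)p(x,z')\,\nu(dx)\in[\varepsilon,1/\varepsilon],\qquad K_0=K-1.$$
The function $K_0$ is centred and represents $T$, so $\|K_0\|_{\rm op}=s$. Moreover,
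$$|\mu(K_0(z,\cdot)f)|=|\langle p(\cdot,z)-1,Sf\rangle|\le C\rho\|f\|_\mu,$$
so $\|K_0(z,\cdot)\|_\mu^2\le Cs$ for every $z$. With pointwise operations, define
$$H=K_0/K=K_0-K_0^2/K.$$
The function $K_0^2/K$ is symmetric and nonnegative, and its row integrals are at most $Cs$. By Schur's test, its operator norm is at most $Cs$. Since also $|H|\le|K_0|/\varepsilon$, we have $\|H\|_{[s]}\le C$.

Write $p_x=p(x,\cdot)$ and $F^x=(p_x\otimes p_x)H$. Then
$$\|F^x\|_{[s]}\le C,\qquad p_x\otimes p_x-F^x=\frac{p_x\otimes p_x}K\ge\varepsilon^3,\qquad\int F^x\,\nu(dx)=K_0.$$
Let $G^x$ be obtained from $F^x$ by (2) with $A=\tilde\Xi$. Then $|G^x-F^x|\le C\rho$ and $\|G^x\|_{[s]}\le C$. Because $K_0$ is centred, we still have $\int G^x\,\nu(dx)=K_0$.

Suppose $2\le\alpha\le c\rho^{-2}$ with $c$ small. Then $\rho$ is small, so $p_x\otimes p_x-G^x\ge\varepsilon^3/2$. Proposition 2 applies to $(p_x,G^x)$ with constants independent of $x$. It gives a block kernel whose conditional pair density is $p_x\otimes p_x-G^x$. The unconditional pair density is $K-K_0=1$, as required. Finally,
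$$\alpha^*\ge\max\{1,\lfloor c\rho^{-2}\rfloor\}\ge c\rho^{-2}/2.$$

*Part 3.* The function $S^*u$ has mean zero and oscillation at most $D\|u\|_\nu$. Hence $\rho\le D/2$, and in particular $D>0$. The hypothesis therefore implies $\rho<1$ and $\alpha\rho^2<1$. We may assume $\alpha\ge2$.

Given $\xi=x$, run Algorithm 1 from $R(x,\cdot)$ with $v(z)=(p(\cdot,z)-1)/D$. Let $\mu(f)=0$ and $u\in L^2(\nu)$. Apply (4) with $a=Du$, average over $x$, and add the variance of the conditional mean. This gives
$$V(f)\le\alpha\langle f,Tf\rangle+\langle f-S^*u,(I-T)(f-S^*u)\rangle+\frac{D^2\|u\|_\nu^2}{\alpha-1}.$$
Choose $u=(\alpha-1)S(I-T)^{-1}f$. The right-hand side becomes $\langle f,h(T)f\rangle$, where
$$\begin{aligned}h(t)&=\alpha t+\frac{(1-\alpha t)^2}{1-t}+\frac{D^2(\alpha-1)t}{(1-t)^2}\\&=1-\frac{(\alpha-1)t}{(1-t)^2}\big[(1-t)(1-\alpha t)-D^2\big].\end{aligned}$$
The bracket is decreasing on $[0,\rho^2]$ and nonnegative at $\rho^2$. So $h(T)\le I$, and the block is safe.

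The last assertion is trivial for $D>1$. If $D\le1$, then $1-\rho^2\ge3/4$, so every $\alpha$ with $\alpha\rho^2\le1-4D^2/3$ is a safe size. Hence
$$\rho^2\alpha^*\ge1-4D^2/3-\rho^2\ge1-2D^2.\qquad\square$$

### A.4 Proof of Theorem 2

There is a bounded self-adjoint operator $\Gamma$ on $L^2(\mu)$ with
$$\langle f,\Gamma g\rangle=-\operatorname{Cov}(f(\zeta_1),g(\zeta_2)).$$
Safety means that $\Gamma\ge0$. For every measurable $A$,
$$\|\Gamma^{1/2}\mathbb 1_A\|_\mu^2=\mu(A)^2-\mathbb P(\zeta_1\in A,\zeta_2\in A)\le\mu(A)^2.$$
By the Radon–Nikodym theorem for Hilbert-space valued measures, $\Gamma^{1/2}\mathbb 1_A=\int_Au\,d\mu$ for some $u$ with $\|u\|\le1$. Taking inner products for two sets gives the stated density, and $\mu(u)=\Gamma^{1/2}1=0$.

Finally, $1-V(f_j)=(\alpha-1)\|\mu(f_ju)\|^2$. Bessel's inequality, applied to each coordinate of $u$, gives $\sum_j\|\mu(f_ju)\|^2\le\mu(\|u\|^2)\le1$. □

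### A.5 Proof of Theorem 3

We use the fact that an integer-valued variable with mean $m$ has variance at least $\operatorname{dist}(m,\mathbb Z)^2$. Integrality bounds of this kind are classical for point processes (Yamada 1961). The randomness of the last observation keeps the relevant means away from the integers.

A $\pm1$ variable with prior mean $a$ and likelihood $1+xy$ equals $1$ with posterior probability
$$B(a,y)=\frac12\Big(1+\frac{a+y}{1+ay}\Big),\qquad\partial_yB(a,y)=\frac{1-a^2}{2(1+ay)^2}.$$
All predictor means lie in $[-\frac12,\frac12]$, so $b=\phi_{n-1}(f)$ satisfies $|b|\le4/5$. Put
$$r_\pm=R_{n-1}(\pm1,\{1\})=B(\pm\tfrac12,Y_n),\qquad\omega=\mathbb P(X_{n-1}=1\mid Y_{0:n})=B(b,Y_n/2).$$
Then
$$\phi_n(\{1\})=\omega r_++(1-\omega)r_-,\qquad r_+-r_-=\frac{1-Y_n^2}{2(1-Y_n^2/4)}\ge\frac38.$$

As functions of $Y_n$, the quantities $r_\pm$ have derivative at least $6/25$, and $\omega$ has derivative at least $1/16$. Given $Y_{0:n-1}$, the density of $Y_n$ is $1+by/2\le6/5$. So each of $r_+,r_-,\omega$ has a conditional density on $[0,1]$ bounded by $20$.

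For every integer $k\ge1$ and $t\le1/2$, the set $\{x\in[0,1]:\operatorname{dist}(kx,\mathbb Z)<t\}$ has length $2t$. Take $t=1/240$. With probability at least $1-3\cdot40t=1/2$, the three numbers $\alpha r_+$, $\alpha r_-$ and $M\omega$ are all at distance at least $t$ from $\mathbb Z$.

On this event, condition on the observations, the past and the selected ancestors. Let $j$ of the ancestors equal $1$. The error is
$$\eta_nQf-\pi_{n+1}f=\eta_n(\{1\})-\phi_n(\{1\}).$$
Its conditional mean is $(j/M-\omega)(r_+-r_-)$, which has absolute value at least $3t/(8M)$. The numbers of ones in the $M$ blocks are independent integers, each with mean $\alpha r_+$ or $\alpha r_-$. The conditional variance of the error is therefore at least $Mt^2/N^2=t^2/(M\alpha^2)$. The mean squared error is thus at least
$$\frac12\cdot\frac9{64}\,t^2e_{M,\alpha}\ge10^{-6}e_{M,\alpha}.$$
Finally, $e_{M,\alpha}\ge(M^{-2})^{1/3}(M^{-1}\alpha^{-2})^{2/3}=N^{-4/3}$. □

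### A.6 Proof of Theorem 4

*One step.* Put $\bar\phi_0=\phi_0$ and $\bar\phi_k=\nu_{k-1}R_{k-1}$. Let $\mathbb E_k$ denote expectation given the particles before time $k$. By Proposition 1, $\mathbb E_k\eta_k=\bar\phi_k$.

For $w\in L^2(\lambda)$ and $a=\sqrt{2\bar q}\,w$, we have $Qw=\langle a,v\rangle$ and $R_{k-1}Qw=\langle a,R_{k-1}v\rangle$. Apply (4) to the selection and to each of the conditionally independent blocks. The residual terms vanish, and we get
$$\mathbb E_k\big[((\eta_k-\bar\phi_k)Qw)^2\big]\le\frac{\|a\|^2}{M(M-1)}+\frac{\|a\|^2}{M\alpha(\alpha-1)}\le4\bar q\,\|w\|_\lambda^2\,e_{M,\alpha}.\tag{13}$$
For $k=0$ the selection term is absent. The function $w$ may depend on the past. We propagate (13) by the usual telescoping arguments (Del Moral 2004). Write $L_{k,n}=L_k\cdots L_{n-1}$, with $L_{n,n}$ the identity.

*Part 1.* Put $Z_k=\prod_{j<k}\eta_j(L_j1)$, which is bounded by $\prod_{j<k}\sup g_{j+1}$. For $h\in\{f,1\}$, define
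$$U(h)=Z_n\eta_nQh-\phi_0L_{0,n}Qh=\sum_{k=0}^nZ_k(\eta_k-\bar\phi_k)(L_{k,n}Qh).$$
For $k<n$, we have $L_{k,n}Qh=Qw$ with $w=g_{k+1}L_{k+1,n}Qh\in L^2(\lambda)$. The term $k=n$ vanishes if $h=1$, and is covered by (13) if $h=f$. So $U(f)$ and $U(1)$ have second moments $O(e_{M,\alpha})$. The claim follows from $|\eta_nQf|\le\sup|f|$ and the identity
$$\eta_nQf-\pi_{n+1}f=\frac{U(f)-(\eta_nQf)\,U(1)}{\phi_0L_{0,n}1}.$$

*Part 2.* Put $h_k=L_{k,n}1$, $m_k=L_{k,n}Qf/h_k$ and $F_k(\eta)=\eta(h_km_k)/\eta(h_k)$. Since $F_k(\bar\phi_k)=F_{k-1}(\eta_{k-1})$ for $k\ge1$,
$$\eta_nQf-\pi_{n+1}f=\sum_{k=0}^n\frac{(\eta_k-\bar\phi_k)\big(h_k(m_k-c_k)\big)}{\eta_k(h_k)},\qquad c_k=F_k(\bar\phi_k).\tag{14}$$
By (A4), $\sup h_k\le\varepsilon^{-2}\inf h_k$. For $k<n$, put $\ell_k=g_{k+1}h_{k+1}$. Then $\sup\ell_k\le\varepsilon^{-4}\inf\ell_k$ and $h_k=Q\ell_k\ge\inf\ell_k$.

The function $m_k$ is the image of $m_{k+1}$ under the Markov kernel with density
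$$\frac{q(x,x')\ell_k(x')}{h_k(x)}\ge\varepsilon^2\,\frac{\ell_k(x')}{\lambda(\ell_k)}.$$
Hence $\operatorname{osc}m_k\le(1-\varepsilon^2)^{n-k}\operatorname{osc}f$, and $c_k$ lies between $\inf m_{k+1}$ and $\sup m_{k+1}$.

Now $h_k(m_k-c_k)=Qw$ with $w=\ell_k(m_{k+1}-c_k)$, and $\|w\|_\lambda\le\sup\ell_k\cdot\operatorname{osc}m_{k+1}$. By (13), for $k<n$ the $k$th term of (14) has $L^2$ norm at most
$$2\varepsilon^{-9/2}(1-\varepsilon^2)^{n-k-1}\sqrt{e_{M,\alpha}}\,\operatorname{osc}f.$$
For $k=n$, the choice $w=f-c_n$ gives the bound $2\varepsilon^{-1/2}\sqrt{e_{M,\alpha}}\operatorname{osc}f$. Minkowski's inequality and summation of the geometric series finish the proof. □

## References

Alweiss, R., Liu, Y. P., Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Bizjajeva, S., Olsson, J. (2016). Antithetic sampling for sequential Monte Carlo methods with application to state-space models. *Annals of the Institute of Statistical Mathematics*, *68*, 1025–1053.

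Bondesson, L., Thorburn, D. (2008). A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics*, *35*, 466–483.

Cappé, O., Moulines, É., Rydén, T. (2005). *Inference in hidden Markov models*. New York: Springer.

Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., Mackey, L. (2025). Low-rank thinning. *International Conference on Machine Learning*. arXiv:2502.12063.

Del Moral, P. (2004). *Feynman–Kac formulae*. New York: Springer.

Deville, J.-C., Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika*, *85*, 89–101.

Douc, R., Moulines, É. (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics*, *36*, 2344–2376.

Dwivedi, R., Mackey, L. (2024). Kernel thinning. *Journal of Machine Learning Research*, *25*.

Gabler, S. (1984). On unequal probability sampling: Sufficient conditions for the superiority of sampling without replacement. *Biometrika*, *71*, 171–175.

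Gerber, M., Chopin, N. (2015). Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, *77*, 509–579.

Harshaw, C., Sävje, F., Spielman, D. A., Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, *119*, 2934–2946.

Kesten, H., Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, *37*, 1463–1481.

Kuna, T., Lebowitz, J. L., Speer, E. R. (2007). Realizability of point processes. *Journal of Statistical Physics*, *129*, 417–439.

Lacoste-Julien, S., Lindsten, F., Bach, F. (2015). Sequential kernel herding: Frank–Wolfe optimization for particle filtering. *International Conference on Artificial Intelligence and Statistics*. arXiv:1501.02056.

Li, Y., Wang, W., Deng, K., Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. *Biometrika*, *109*, 181–194.

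Pitt, M. K., Shephard, N. (1999). Filtering via simulation: Auxiliary particle filters. *Journal of the American Statistical Association*, *94*, 590–599.

Scharth, M., Kohn, R. (2016). Particle efficient importance sampling. *Journal of Econometrics*, *190*, 133–147.

Yamada, M. (1961). Geometrical study of the pair distribution function in the many-body problem. *Progress of Theoretical Physics*, *25*, 579–594.
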